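\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{Least squares in the Ising model on an arbitrary graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Ising model on a graph with $n$ vertices and maximum degree $r$, Chatterjee showed that the true inverse temperature minimizes the least-squares criterion up to an error $O(\sqrt{r\log n/n})$. We prove that the error is $O((\log n)^C/n)$ on every graph and at every temperature, with a similar bound for the pseudolikelihood ratio. The main tool is a decomposition of the model into frozen spins and polylogarithmically many high-temperature blocks.
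\end{abstract}

\maketitle

\section{Introduction and results}\label{intro}
In his paper on Stein's method for concentration inequalities, Chatterjee \cite{chatterjee07} considered estimating the inverse temperature of an Ising model from one configuration by minimizing a sum of squares. He proved that the true parameter is an approximate minimizer. The error in his bound does not depend on the temperature, but it grows with the maximum degree, and a single vertex of degree comparable to $n$ makes the bound vacuous. Later work on estimation from one configuration has mostly concerned the pseudolikelihood, and the general results assume a bound on some norm of the interaction matrix \cite{chatterjee07a, bm18, dddk21, deb25}. Here we ask how much better than the truth a wrong temperature can fit the data when nothing is assumed about the graph. The answer is that, up to logarithmic factors, it can do no better than in a one-parameter regression with independent errors.

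We begin with the results on least squares and pseudolikelihood, and with examples that mark their limits. Then come the abstract decomposition theorem behind them, a short illustration of its use, and an account of related work. All proofs are in section \ref{proofs}.

Throughout, graphs are simple, $n\ge 2$, and $t$ is any number with
\[
t\ge \max\{2,\log n\}.
\]
The letters $C$ and $c$ denote positive numerical constants, which may change from line to line. They never depend on the graph or the temperature.

\subsection{Least squares}
Let $G=(V,E)$ be a graph on $V=\{1,\ldots,n\}$, and write $i\sim j$ if $\{i,j\}\in E$. Fix $\beta\ge 0$, and draw $\sigma\in\{-1,1\}^n$ from the Gibbs measure
\begin{equation}\label{ising}
\pp(\{\sigma\}) \propto \exp\biggl(\beta\sum_{\{i,j\}\in E}\sigma_i\sigma_j\biggr).
\end{equation}
Put $m_i := \sum_{j\sim i}\sigma_j$. Given the other spins, $\sigma_i$ has mean $\tanh(\beta m_i)$. The least-squares estimate $\hat\beta$ is any minimizer of
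\[
S(u) := \frac1n\sum_{i=1}^n\bigl(\sigma_i-\tanh(um_i)\bigr)^2, \qquad u\in[0,\infty],
\]
where the value at $u=\infty$ is defined by continuity. Let
\[
\me := S(\beta)-\min_{u\ge 0}S(u).
\]
The bound in \cite[Section 1.3]{chatterjee07} is $\ee(\me)=O(\sqrt{r\log n/n})$, where $r$ is the maximum degree of $G$. The next result removes both the degree and the square root.

\begin{prop}\label{ls}
For every graph $G$ and every $\beta\ge0$, with probability at least $1-e^{-t}$ we have
\[
S(u)-S(\beta)\ge \frac1{2n}\sum_{i=1}^n\bigl(\tanh(um_i)-\tanh(\beta m_i)\bigr)^2-\frac{t^C}{n}
\]
for all $u\in[0,\infty]$. In particular,
\[
\pp\{\me> t^C/n\}\le e^{-t}\quad\text{and}\quad \ee(\me)\le \frac{(2+\log n)^C}{n}.
\]
\end{prop}
\noindent The parameter $\beta$ may depend on $G$ in any way. Thus the statement covers mean-field scalings, critical points, and graphs whose degrees are spread over many scales.

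The quadratic term turns the inequality into an error bound for $\hat\beta$. Define
\[
\mi(u) := \sum_{i=1}^n\frac{\tanh^2(um_i)}{\cosh^4(um_i)}.
\]
\begin{cor}\label{error}
With probability at least $1-e^{-t}$,
\[
\min\Bigl\{1,\Bigl|\frac{\hat\beta}{\beta}-1\Bigr|\Bigr\}\le \frac{t^C}{\sqrt{\mi(\beta)}}
\quad\text{and}\quad
\min\Bigl\{1,\Bigl|\frac{\beta}{\hat\beta}-1\Bigr|\Bigr\}\le \frac{t^C}{\sqrt{\mi(\hat\beta)}},
\]
the first provided that $\beta>0$ and the second provided that $0<\hat\beta<\infty$.
\end{cor}
\noindent The right side of the second inequality is a function of the data alone. As an instance of the first, fix $\beta>0$ and suppose that a fixed fraction of the vertices have bounded odd degree. Then $\mi(\beta)$ is of order $n$, so the error is at most $n^{-1/2}$ times a power of $\log n$ with high probability, whatever the rest of the graph may be.

\subsection{The pseudolikelihood ratio}
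Up to an additive constant, the logarithm of Besag's pseudolikelihood \cite{besag75} is
\[
\ml(u) := \sum_{i=1}^n\log\bigl(1+\sigma_i\tanh(um_i)\bigr).
\]
For the log-likelihood of a regular model with independent data, Wilks' theorem says that the maximum exceeds the value at the true parameter by an amount that is bounded in probability. A finite sample version holds for $\ml$, with no regularity assumption and at the cost of logarithms.

\begin{prop}\label{pl}
For every graph $G$ and every $\beta\ge 0$,
\[
\pp\Bigl\{\sup_{u\ge0}\ml(u)>\ml(\beta)+t^C\Bigr\}\le e^{-t}.
\]
\end{prop}
\noindent Since $\ml$ is concave, the set $\{u\ge 0:\ml(u)\ge\sup\ml-t^C\}$ is a confidence interval for $\beta$, with the same threshold for all graphs on $n$ vertices.

\subsection{Limits of the results}
The obstructions to stronger statements already appear when the spins are independent.

\begin{prop}\label{limits}
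Let $\beta=0$.
\begin{enumerate}
\item[$(i)$] If $G$ is a perfect matching, then $\ee(\me)=1/n$.
\item[$(ii)$] If $n$ is an even square, there is a graph with $\pp\{\me=1\}\ge n^{-3\sqrt n/2}$.
\item[$(iii)$] Suppose that $8$ divides $n$, and replace $m_i$ by $\sum_{j\ne i}J_{ij}\sigma_j$ with the nonnegative weights $J_{ij}=(i-j)^2-1$. Then $\pp\{\me=1\}\ge n^{-42}$.
\item[$(iv)$] If $G$ is complete and $n$ is even, then $S(0)-\inf_{u\in\rr}S(u)=1$ with probability at least $c/\sqrt n$.
\end{enumerate}
\end{prop}
\noindent By $(i)$, the rate in Proposition \ref{ls} is optimal up to the logarithmic factor. By $(ii)$, there is no exponential tail bound for $n\me$ that is uniform over graphs: the exponent $C$ in the tail bound must be at least $2$. Parts $(iii)$ and $(iv)$ show that the tail bound is false for weighted ferromagnets, and false if negative $u$ is allowed.

Our value of $C$ is large, and the confidence statements above are not meant for practical use. We do not know whether the tail bound holds with a constant multiple of $t^2$ in place of $t^C$, or whether $\ee(\me)=O(1/n)$.

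The case $\beta=0$, $u=\infty$ has a combinatorial reading. In any graph on $n$ vertices, with $n$ large, at most a fraction $\exp(-n^c)$ of the two-colorings give every vertex the color of a strict majority of its neighbors. By $(ii)$, this fails for $c>1/2$.

\subsection{The abstract result}
Call a random set $U=U(\sigma)\subseteq V$ a {\it block} if $U(\sigma')=U(\sigma)$ whenever $\sigma'$ agrees with $\sigma$ outside $U(\sigma)$. In other words, the event $\{U=U_0\}$ is determined by the spins outside $U_0$. Given $U$ and the spins outside it, the spins in $U$ therefore follow the Ising model on the induced subgraph, with the usual boundary condition. Let $r(U)$ be the maximum degree of this subgraph, with $r(\emptyset)=0$.

\begin{thm}\label{decomp}
Let $G$ be any graph on $n$ vertices, let $\beta\ge0$ and $b_1,\ldots,b_n\in\rr$, and let
\[
\pp(\{\sigma\})\propto\exp\biggl(\beta\sum_{\{i,j\}\in E}\sigma_i\sigma_j+\sum_i b_i\sigma_i\biggr).
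\]
There is a family of at most $t^C$ pairwise disjoint blocks such that:
\begin{enumerate}
\item[$(i)$] every block $U$ in the family always satisfies $\beta\, r(U)\le 1$;
\item[$(ii)$] with probability at least $1-e^{-t}$, every vertex $i$ that lies in none of the blocks satisfies $\sigma_i(\beta m_i+b_i)\ge t$.
\end{enumerate}
\end{thm}
\noindent Condition $(i)$ is a Dobrushin-type high-temperature condition. The spins in $(ii)$ are frozen: given the others, each would flip with probability at most $e^{-2t}$. Ferromagnetism is essential. On the complete graph with $\beta=-1$, typically no spin is frozen, and a set with $|\beta|\,r(U)\le1$ has at most two vertices.

\subsection{Simplest example}\label{simple}
Here is how the theorem gives the inequality of Proposition \ref{ls} for one value of $u$ when $\beta>1$. Put
\begin{equation}\label{gdef}
\ve_i := \sigma_i-\tanh(\beta m_i),\qquad g(x):=\tanh(ux)-\tanh(\beta x),
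\end{equation}
and $w_i:=4\ve_ig(m_i)-g(m_i)^2$. Expanding the squares gives
\begin{equation}\label{expand}
2n\bigl(S(u)-S(\beta)\bigr)=\sum_i g(m_i)^2-\sum_i w_i,
\end{equation}
so we need an upper bound on $\sum_i w_i$. A frozen vertex has $w_i\le4\ve_i^2\le16e^{-4t}$, and these vertices contribute at most $1$ in total.

Since $\beta>1$, no block $U$ contains an edge. Given $U$ and the spins outside it, the $m_i$ with $i\in U$ are constants and the $\ve_i$ are independent and centered. Hoeffding's lemma gives $\ee\exp(\frac18\sum_{i\in U}w_i)\le1$. Thus each block contributes at most $16t$, except with probability $e^{-2t}$, and we sum over the blocks.

The same computation applies at any $\beta$ to the classes of a proper coloring of $G$, as in Besag's coding method \cite{besag74}. So graphs of bounded degree are easy. For small $\beta$, however, the blocks can be dense, and a second argument is needed (Lemma \ref{indep}). By Proposition \ref{limits}$(iii)$, it must use the fact that the entries of an adjacency matrix are $0$ and $1$.

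\subsection{Related work}
The least-squares bound of \cite{chatterjee07} comes from the thesis \cite[Section 3.5]{chatterjee05}, and we know of no later improvement. For the maximum pseudolikelihood estimate, Chatterjee \cite{chatterjee07a} proved $\sqrt n$-consistency when the interaction matrix has bounded operator norm and the normalized log-partition function is of order $n$. Bhattacharya and Mukherjee \cite{bm18} treated other orders of growth under the same norm condition. Deb \cite{deb25} proved central limit theorems under bounded row sums, and Mukherjee, Bhowal, Chatterjee and Bhattacharya \cite{mbcb26} obtained sharp asymptotics on subcritical inhomogeneous random graphs.

The closest work is that of Dagan, Daskalakis, Dikkala and Kandiros \cite{dddk21}. Their finite sample bounds allow signed weights and many parameters, and have smaller logarithmic factors than ours. Their constants are exponential in a bound on the absolute row sums of the interaction matrix, which in our setting is at least $\beta r$. The idea of reducing to high temperature by conditioning is taken from their paper. They use sets chosen in advance, which costs a factor of order $\beta r$ when $\beta r$ is large. Theorem \ref{decomp} removes this cost for ferromagnets on graphs by letting the sets depend on the configuration.

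Several other ingredients are borrowed. We use the exchangeable pairs inequality of \cite{chatterjee07}, the coupling of Edwards and Sokal \cite{es88}, Esseen's Fourier method for small ball probabilities \cite{esseen66}, and elementary observations of Odlyzko \cite{odlyzko88}, Lov\'asz \cite{lovasz66} and Hayes \cite{hayes06}. Lemma \ref{chaos} is a simple discrete relative of Meyer's inequality for the Skorokhod integral, proved by the usual decoupling with random subsets. The rank argument in Lemma \ref{flat} is in the spirit of the quadratic bound of Bell and Rowlinson \cite{br03} on eigenvalue multiplicities of graphs.

\section{Proofs}\label{proofs}
We first derive the propositions from Theorem \ref{decomp}, and prove the theorem at the end. Most of our assertions say that, for every admissible $t$, some quantity is at most $t^C$ except with probability $e^{-t}$. Replacing $t$ by a fixed power of $t$ changes only $C$. We may therefore assume that $t$ exceeds any given constant, and we may take union bounds over $e^{Ct}$ such assertions.

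With the notation \eqref{gdef}, we treat two choices of summands together:
\begin{align*}
\text{(LS)}\qquad w_i&:=4\ve_ig(m_i)-g(m_i)^2, && u\ge u_0:=0;\\
\text{(PL)}\qquad w_i&:=\log\frac{1+\sigma_i\tanh(um_i)}{1+\sigma_i\tanh(\beta m_i)}, && u\ge u_0:=\beta/2.
\end{align*}
The following lemma deals with a single block.

\begin{lmm}\label{block}
Let $H$ be a graph with at most $n$ vertices, whose degrees $d_i$ satisfy $\beta d_i\le1$. Let $h_i$ be integers and put $m_i:=h_i+\sum_{j\sim i}\sigma_j$. Suppose that the law of $\sigma$ is proportional to $\exp(\beta\sum_{\{i,j\}\in E(H)}\sigma_i\sigma_j+\beta\sum_ih_i\sigma_i)$. Then in both cases, for each fixed $u\in[u_0,\infty)$,
\[
\pp\Bigl\{\sum_i w_i>t^C\Bigr\}\le e^{-t}.
\]
\end{lmm}

\vskip.1in
\noindent{\bf Proof of Propositions \ref{ls} and \ref{pl}.} Let $W(u):=\sum_{i\in V}w_i$, and fix $u\in[u_0,\infty)$. Apply Theorem \ref{decomp} with all $b_i=0$. Given a block $U$ and the spins outside it, Lemma \ref{block} applies with $h_i=\sum_{j\sim i,\,j\notin U}\sigma_j$. The frozen vertices contribute at most $1$ in total. We saw this in section \ref{simple} for (LS), and for (PL) each of them has $w_i\le\log(1+e^{-2t})$. Hence $W(u)\le t^C$ except with probability $e^{-t}$.

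In both cases $W$ is $10n^2$-Lipschitz in $u$. Since the $m_i$ are integers, we also have $W(u)\le W(u_0+t)+Cne^{-2t}$ for $u\ge u_0+t$. A union bound over a grid of mesh $n^{-2}$ in $[u_0,u_0+t]$ now gives
\[
\pp\Bigl\{\sup_{u\ge u_0}W(u)>t^C\Bigr\}\le e^{-t}.
\]
By \eqref{expand}, this proves the first assertion of Proposition \ref{ls}. For the expectation, take $t=2+\log n$ and use $\me\le4$.

In case (PL), the function $W(u)=\ml(u)-\ml(\beta)$ is concave on $[0,\infty)$ and vanishes at $\beta$. Hence $W(u)\le2W((u+\beta)/2)$, which extends the bound to all $u\ge0$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Corollary \ref{error}.} Since $S(\hat\beta)\le S(\beta)$, Proposition \ref{ls} gives
\[
\sum_i\bigl(\tanh(\hat\beta m_i)-\tanh(\beta m_i)\bigr)^2\le2t^C.
\]
Let $y>0$, $\lambda\in[0,\infty]$ and $\alpha=\min\{1,|\lambda-1|\}$. The interval between $y$ and $\lambda y$ contains a subinterval of $[0,y+1]$ of length $\alpha\min\{y,1\}$. Therefore
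\[
|\tanh(\lambda y)-\tanh y|\ge\frac{\alpha\min\{y,1\}}{\cosh^2(y+1)}\ge\frac{\alpha\tanh y}{e^2\cosh^2y}.
\]
Apply this with $y=\beta|m_i|$ and $\lambda=\hat\beta/\beta$, and then with $\beta$ and $\hat\beta$ interchanged. \hfill$\Box$

\vskip.2in
\noindent The main step towards Lemma \ref{block} is a one-sided inequality for independent spins. It has no condition on the degrees other than through $M$, on which the conclusion does not depend.

\begin{lmm}\label{indep}
Let $H$ be a graph with at most $n$ vertices and degrees $d_i$. Let $h_i$ be integers, and let $M\ge1$ satisfy $|h_i|+d_i\le M$ for all $i$. Let the $\sigma_i$ be independent uniform signs, and put $m_i:=h_i+\sum_{j\sim i}\sigma_j$. Let $\omega(x)=\min\{\delta x,1\}$ for some $\delta>0$. Suppose that $\phi$ is an odd $C^1$ function on $[-M,M]$ such that, for $0<x\le M$,
\begin{equation}\label{phi}
\frac{\omega(x)}K\le|\phi(x)|\le K\omega(x),\qquad|\phi'(x)|\le\frac{K\omega(x)}x,\qquad\phi'(x)\ge-\frac KM.
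\end{equation}
Then with probability at least $1-e^{-t}$,
\[
\sum_i\sigma_i\phi(m_i)\le\frac1t\sum_i\phi(m_i)^2+t^C,
\]
where $C$ depends only on $K$.
\end{lmm}

\vskip.1in
\noindent{\bf Proof of Lemma \ref{block}.} We may assume that $\delta:=|u-\beta|>0$. For $x>0$ we have $|g(x)|=\sinh(\delta x)/(\cosh(ux)\cosh(\beta x))$, so
\[
\frac{g'(x)}{g(x)}=\delta\coth(\delta x)-u\tanh(ux)-\beta\tanh(\beta x).
\]
Now $\delta\coth(\delta x)$ is within $1/x$ of $\delta$, and $u\tanh(ux)$ is within $1/x$ of $u$. Since $|\delta-u|\le\beta$, we get
\begin{equation}\label{logder}
|g'(x)|\le(2/x+2\beta)|g(x)|.
\end{equation}

Divide the vertices into three sets, according as $\beta h_i>3$, $\beta h_i<-3$ or $\beta|h_i|\le3$. We bound the sum over each set conditionally on the spins in the other two. Such conditioning produces a model of the same form with the same $m_i$, and it can only shrink the intervals $[h_i-d_i,h_i+d_i]$. Also, the $w_i$ are unchanged if all the spins and all the $h_i$ change sign. So it suffices to treat two cases.

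\vskip.1in
\noindent{\it Case 1: $\beta(h_i-d_i)\ge2$ for all $i$.} Consider (LS) first, and put $\gamma_i:=|g(h_i)|$. By \eqref{logder} and $\beta d_i\le1$,
\[
c\gamma_i\le|g|\le C\gamma_i\quad\text{and}\quad|g'|\le C\beta\gamma_i\quad\text{on }[h_i-d_i,h_i+d_i].
\]
We use the following case of \cite[Theorem 1.5$(ii)$]{chatterjee07}. Let $(\sigma,\sigma')$ be an exchangeable pair on a finite set, let $F(\sigma,\sigma')=-F(\sigma',\sigma)$ a.s., and let $f(\sigma)=\ee(F(\sigma,\sigma')\mid\sigma)$. If
\[
\Delta(\sigma):=\tfrac12\ee\bigl(|(f(\sigma)-f(\sigma'))F(\sigma,\sigma')|\bigm|\sigma\bigr)\le v
\]
for a constant $v$, then $\pp\{f(\sigma)\ge x\}\le e^{-x^2/(2v)}$ for all $x\ge0$.

Obtain $\sigma'$ by one step of the Gibbs sampler at a uniformly chosen vertex, and take
\[
F(\sigma,\sigma')=|V(H)|\sum_i(\sigma_i-\sigma_i')g(m_i(\sigma)).
\]
This is antisymmetric because $m_i$ does not involve $\sigma_i$, and $f=\sum_i\ve_ig(m_i)$. Flipping $\sigma_i$ changes $f$ by at most $C(\gamma_i+\beta\sum_{j\sim i}\gamma_j)$. Hence
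\[
\Delta(\sigma)\le C\sum_i\gamma_i\Bigl(\gamma_i+\beta\sum_{j\sim i}\gamma_j\Bigr)\le C\Gamma,\qquad\Gamma:=\sum_i\gamma_i^2.
\]
Except with probability $e^{-t}$, we get $\sum_iw_i\le C\sqrt{t\Gamma}-c\Gamma\le Ct$.

For (PL), write $e^{w_i}=\Lambda(\sigma_i,m_i)$, where
\[
\Lambda(s,x):=\frac{1+\tanh(sux)}{1+\tanh(s\beta x)}.
\]
With $\chi(y):=y(1-\tanh y)$, we have $x\,\partial_x\log\Lambda=\chi(sux)-\chi(s\beta x)$. Both $\chi(y)$ and $\chi(-y)$ decrease on $[1,\infty)$, and both $ux$ and $\beta x$ are at least $1$ when $x\ge2/\beta$. On this range, $\Lambda$ is therefore increasing in $s$ and decreasing in $x$ if $u>\beta$, and the reverse holds if $u<\beta$.

It follows that for $i\notin T$, the quantities $e^{w_i}$ and $\prod_{j\in T}e^{w_j}$ are monotone in opposite directions as functions of $\sigma_i$. Given the other spins, their covariance is thus nonpositive, and $e^{w_i}$ has mean $1$. Removing one factor at a time gives $\ee\prod_ie^{w_i}\le1$, and Markov's inequality finishes this case.

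\vskip.1in
\noindent{\it Case 2: $\beta(|h_i|+d_i)\le4$ for all $i$.} Let $M:=\max_i(|h_i|+d_i)$. If $M=0$ then all $w_i$ vanish, so assume $M\ge1$. The law of $\sigma$ is proportional to the product of the factors
\[
e^{\beta(1+\sigma_i\sigma_j)}\quad(\{i,j\}\in E(H)),\qquad e^{4-\beta d_i+\beta h_i\sigma_i}\quad(i\in V(H)),
\]
each of which is at least $1$. As in \cite{es88}, given $\sigma$, delete each factor $f$ independently with probability $1/f(\sigma)$. Given the deletions, the law of $\sigma$ is proportional to $\prod(f-1)$ over the surviving factors.

Let $I$ be the set of vertices that occur in no surviving factor. Given the deletions and the spins outside $I$, the spins in $I$ are independent uniform signs. Moreover, $\pp\{i\in I\mid\sigma\}=e^{-4-\beta\sigma_im_i}$, so
\begin{equation}\label{condexp}
\sum_iw_i=\ee(Y\mid\sigma),\qquad Y:=\sum_{i\in I}e^{4+\beta\sigma_im_i}w_i.
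\end{equation}
We claim that
\begin{equation}\label{Ybound}
Y\le\sum_{i\in I}\bigl(C\sigma_i\phi(m_i)-c\,\phi(m_i)^2\bigr),
\end{equation}
where $\phi(x)=g(x)/\cosh(\beta x)$ for (LS) and $\phi(x)=g(x)\cosh(\beta x)$ for (PL). For (LS), this follows from the identity $e^{\beta\sigma_im_i}\ve_i=\sigma_i/\cosh(\beta m_i)$. For (PL), we have $w_i=\log(1+x_i)$ with $x_i=e^{-\beta\sigma_im_i}\sigma_i\phi(m_i)\in(-1,C]$, and $\log(1+x)\le x-cx^2$ on this interval.

Next we check \eqref{phi} with a numerical $K$. For $0<x\le M$, the number $|g(x)|$ is the integral of $\cosh^{-2}$ over an interval of length $\delta x$ whose left endpoint lies in $[0,4]$. Hence $c\,\omega(x)\le|g(x)|\le\omega(x)$, which gives the first condition. The second follows from \eqref{logder}, since $\beta\le4/x$. The third follows from $g'\ge-\beta$, $|g|\le1$ and $\beta\le4/M$.

Apply Lemma \ref{indep} conditionally to the subgraph induced on $I$. By \eqref{Ybound}, we get $\pp\{Y>t^C\}\le e^{-2t}$. Also $Y\le Cn$ always. By \eqref{condexp} and Jensen's inequality,
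\[
\ee\Bigl(\sum_iw_i-t^C\Bigr)^+\le\ee(Y-t^C)^+\le Cne^{-2t}\le Ce^{-t}.
\]
Markov's inequality completes the proof. \hfill$\Box$

\vskip.2in
\noindent We prove Lemma \ref{indep} by sorting the rows of the adjacency matrix according to how well they can be approximated in low dimension. Good approximation gives an upper bound on $\sum\sigma_i\phi(m_i)$, and the absence of a better one gives a lower bound on $\sum\phi(m_i)^2$.

The next three lemmas are in the setting of Lemma \ref{indep}. We write $A_i$ for the $i$th row of the adjacency matrix $A$ of $H$, $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Put
\[
k:=\lceil t^2\rceil.
\]
A set $T$ of vertices is {\it $\rho$-flat} if all the rows $A_i$, $i\in T$, lie within distance $\rho$ of one linear subspace of dimension at most $k$. A set $R$ is {\it $\rho$-spread} if it has no $\rho$-flat subset with more than $|R|/k^2$ elements.

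\begin{lmm}\label{chaos}
For each vertex $i$ in a set $T$, let $f_i:\rr\to\rr$ be $1$-Lipschitz with $f_i(0)=0$, and let $v_i$ be a vector with $|v_i|\le1$ and $v_{ii}=0$. Then for $q\ge2$,
\[
\Bigl\|\sum_{i\in T}\sigma_if_i(v_i\cdot\sigma)\Bigr\|_q\le Cq\log(2n)\sqrt{|T|}.
\]
\end{lmm}
\noindent{\bf Proof.} Let $I$ contain each vertex independently with probability $p=1-e^{-s}$. Obtain $\sigma'$ from $\sigma$ by replacing the spins in $I$ with fresh uniform signs. The operators $P_s\zeta(\sigma):=\ee(\zeta(\sigma')\mid\sigma)$ form a semigroup. If each $\zeta_i$ is a function that does not depend on $\sigma_i$, then
\[
p\sum_{i\in T}\sigma_iP_s\zeta_i=\ee\Bigl(\sum_{i\in T\cap I}\sigma_i\zeta_i(\sigma')\Bigm|\sigma\Bigr).
\]
For fixed $I$, the vector $\sigma'$ is uniform and independent of $(\sigma_i)_{i\in I}$. By the inequalities of Khintchine and Minkowski, the inner sum then has $L^q$ norm at most $(q\sum_{i\in T\cap I}\|\zeta_i\|_q^2)^{1/2}$. Averaging over $I$ gives
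\begin{equation}\label{decouple}
\Bigl\|\sum_{i\in T}\sigma_iP_s\zeta_i\Bigr\|_q\le\Bigl(\frac qp\sum_{i\in T}\|\zeta_i\|_q^2\Bigr)^{1/2}.
\end{equation}

Now let $\zeta_i=f_i(v_i\cdot\sigma)$, so that $\|\zeta_i\|_q\le\sqrt q$. Since $|\zeta_i(\sigma)-\zeta_i(\sigma')|\le|\sum_{j\in I}v_{ij}(\sigma_j-\sigma_j')|$, the same averaging gives $\|\zeta_i-P_s\zeta_i\|_q\le2\sqrt{qp}$. With $s_j=2^{-j}$ and $J=\lceil\log_2n\rceil$, write
\[
\zeta_i=P_1\zeta_i+\sum_{j=1}^JP_{s_j}(\zeta_i-P_{s_j}\zeta_i)+(\zeta_i-P_{s_J}\zeta_i).
\]
None of these terms depends on $\sigma_i$. By \eqref{decouple}, each of the first $J+1$ terms contributes at most $2q\sqrt{|T|}$ to the norm in question. The last contributes at most $2|T|\sqrt{q/n}$, by the triangle inequality. \hfill$\Box$

\begin{lmm}\label{flat}
Let $T$ be $\rho$-flat. Let $\psi:\rr\to\rr$ be $\kappa$-Lipschitz, and suppose that $\psi(x)+\eta x$ is nondecreasing, where $\eta\ge0$. Then with probability at least $1-e^{-k}$,
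\[
\sum_{i\in T}\sigma_i\psi(m_i)\le k^5\biggl(\Bigl(\sum_{i\in T}\psi(m_i)^2\Bigr)^{1/2}+\kappa\rho\sqrt{|T|}+\eta M\biggr).
\]
\end{lmm}
\noindent{\bf Proof.} Let $\Pi$ be the orthogonal projection onto the subspace in the definition of flatness. Among the vectors $\Pi A_i$, $i\in T$, choose a basis $(\Pi A_{i_s})_s$ of their span that has maximal volume. It has at most $k$ elements, and by Cramer's rule $\Pi A_i=\sum_s\alpha_{is}\Pi A_{i_s}$ with $|\alpha_{is}|\le1$. For $i\in T$ put
\[
L_i:=\sum_s\alpha_{is}A_{i_s},\qquad B_i:=A_i-L_i.
\]
The matrix $L$ has rank at most $k$ and entries in $[-k,k]$. Since $\Pi B_i=0$, we have $|B_i|\le\rho':=(k+1)\rho$.

We first estimate the diagonal of $B$. Since $A_{ii}=0$, we have $B_{ii}=-L_{ii}$, and so
\begin{equation}\label{diag1}
\sum_{i\in T}|B_{ii}|\le\sum_sd_{i_s}\le kM.
\end{equation}
The positive entries obey a second bound. Let $T_+=\{i\in T:B_{ii}>0\}$, and define the square matrix
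\[
N_{ij}:=L_{ij}(L_{ij}-1),\qquad i,j\in T_+.
\]
Its rank is at most $k^2+k$. Since $A_{ij}\in\{0,1\}$, one of the two factors equals $-B_{ij}$, and hence $|N_{ij}|\le(k+1)|B_{ij}|$. Also $N_{ii}=B_{ii}+B_{ii}^2\ge B_{ii}$. The trace of a matrix is at most the square root of its rank times its Hilbert--Schmidt norm. Therefore
\begin{equation}\label{diag2}
\sum_{i\in T_+}B_{ii}\le\tr N\le(k+1)^2\rho'\sqrt{|T|}.
\end{equation}

Write $m_i=z_i+\tau_i+B_{ii}\sigma_i$, where $z_i:=h_i+L_i\cdot\sigma$ and $\tau_i:=\sum_{j\ne i}B_{ij}\sigma_j$. The difference $\sigma_i(\psi(m_i)-\psi(z_i+\tau_i))$ equals $B_{ii}$ times a number in $[-\eta,\kappa]$. By \eqref{diag1} and \eqref{diag2},
\begin{equation}\label{nodiag}
\sum_{i\in T}\sigma_i\psi(m_i)\le\sum_{i\in T}\sigma_i\psi(z_i+\tau_i)+(k+1)^2\kappa\rho'\sqrt{|T|}+k\eta M.
\end{equation}

The vector $z$ is determined by the integers $A_{i_s}\cdot\sigma$, so it has at most $(2n+1)^k\le e^{k^2}$ possible values. Let $x$ be one of these values, regarded as a constant vector. Apply Hoeffding's inequality to $\sum_{i\in T}\sigma_i\psi(x_i)$. Apply Lemma \ref{chaos} with $q=2k^2$, rescaled and followed by Markov's inequality, to $\sum_{i\in T}\sigma_i(\psi(x_i+\tau_i)-\psi(x_i))$. Except with probability $2e^{-2k^2}$, we get
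\begin{equation}\label{fixedz}
\sum_{i\in T}\sigma_i\psi(x_i+\tau_i)\le2k\Bigl(\sum_{i\in T}\psi(x_i)^2\Bigr)^{1/2}+Ck^3\kappa\rho'\sqrt{|T|}.
\end{equation}
By a union bound, \eqref{fixedz} holds for $x=z$ except with probability $2e^{-k^2}$.

Finally, except with probability $2ne^{-k^2/2}$, we have $|m_i-z_i|=|B_i\cdot\sigma|\le k\rho'$ for all $i\in T$, and then $|\psi(z_i)|\le|\psi(m_i)|+k\kappa\rho'$. Substituting this in \eqref{fixedz} and \eqref{nodiag} proves the lemma, since $k$ is large. \hfill$\Box$

\begin{lmm}\label{spread}
Let $R$ be nonempty and $\rho$-spread. Each of the following holds with probability at least $1-2(2/3)^k$.
\begin{enumerate}
\item[$(i)$] If $\rho=0$, then $m_i=0$ for at most $3|R|/4$ vertices $i\in R$.
\item[$(ii)$] If $\rho\ge k^3$, then $|m_i|<\rho/k^2$ for at most $2|R|/k$ vertices $i\in R$.
\end{enumerate}
\end{lmm}
\noindent{\bf Proof.} Let $Z\subseteq R$ be the random set being counted. Call $(i_1,\ldots,i_k)\in R^k$ {\it separated} if each $A_{i_s}$ is at distance more than $\rho$ from the span of the other $k-1$ rows. Given the other indices, at most $|R|/k^2$ choices of $i_s$ violate this condition. So if $|Z|\ge2|R|/k$, at least half of the tuples in $Z^k$ are separated. Suppose that every separated tuple lies in $Z^k$ with probability at most $p$. Markov's inequality then gives
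\begin{equation}\label{tuples}
\pp\{|Z|\ge\alpha|R|\}\le2p\,\alpha^{-k}\qquad\text{for }\alpha\ge2/k.
\end{equation}

In $(i)$, a separated tuple imposes $k$ independent affine equations on $\sigma$. These determine some $k$ coordinates from the others, so we may take $p=2^{-k}$, as in \cite{odlyzko88}. Now use \eqref{tuples} with $\alpha=3/4$.

In $(ii)$, put $a=\rho/k^2\ge k$. Let $\xi_1,\ldots,\xi_k$ be independent with the symmetric triangular density on $[-1/a,1/a]$. This density is at most $a$. Its characteristic function $\varphi(y)=(2a/y)^2\sin^2(y/(2a))$ is nonnegative, and is at least $1/2$ on $[-a,a]$. Fix a separated tuple and let $x:=\sum_s\xi_sA_{i_s}$. Then
\[
\pp\{i_1,\ldots,i_k\in Z\}\le2^k\,\ee\prod_s\varphi(m_{i_s})\le2^k\,\ee\prod_j|\cos x_j|.
\]
Each $|x_j|$ is at most $k/a\le1$, so the last product is at most $e^{-|x|^2/2}$. Separation gives $|x|\ge\rho\max_s|\xi_s|\ge\rho|\xi|/\sqrt k$. Integrating over $\xi\in\rr^k$, we see that the probability is at most
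\[
\bigl(2a\sqrt{2\pi k}/\rho\bigr)^k\le(6k^{-3/2})^k.
\]
With $\alpha=2/k$, the bound \eqref{tuples} becomes $2(3/\sqrt k)^k\le2(2/3)^k$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Lemma \ref{indep}.} Constants in this proof may depend on $K$. Extend $\phi$ to a continuous function on $\rr$ that is constant on each side of $[-M,M]$. Write $Q_R:=\sum_{i\in R}\phi(m_i)^2$ and $Q:=Q_{V(H)}$.

Let $\rho_0=0$ and $\rho_\ell=k^{\ell+2}$ for $1\le\ell\le k$. The set $V_k:=V(H)$ is $\rho_k$-flat, since $\rho_k\ge\sqrt n$. For $\ell=k-1,\ldots,0$, start from $V_{\ell+1}$ and repeatedly remove a $\rho_\ell$-flat subset that contains more than a fraction $k^{-2}$ of what remains. This stops within $k^3$ steps, because $n(1-k^{-2})^{k^3}<1$. Let $V_\ell$ be the union of the removed sets, and let $R_\ell:=V_{\ell+1}\setminus V_\ell$. We obtain a nonrandom partition
\[
V(H)=V_0\cup R_0\cup\cdots\cup R_{k-1}.
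\]
Each $R_\ell$ is $\rho_\ell$-spread, and is a disjoint union of at most $k^3$ sets that are $\rho_{\ell+1}$-flat. The set $V_0$ is a disjoint union of at most $k^3$ sets that are $0$-flat.

We will apply Lemmas \ref{flat} and \ref{spread} at most $k^C$ times. Since $k\ge t^2$, all their conclusions hold together with probability at least $1-e^{-t}$, and we work on this event.

On the pieces of $V_0$, apply Lemma \ref{flat} with $\psi=\phi$, $\rho=0$ and $\eta=K/M$. This gives
\begin{equation}\label{bottom}
\sum_{i\in V_0}\sigma_i\phi(m_i)\le k^C(\sqrt Q+1).
\end{equation}

Now let $R=R_\ell$ be nonempty, and put $a=k^\ell$ and $\theta=\omega(a)$. Since $R$ is not $\rho_\ell$-flat, one of its rows has length greater than $\rho_\ell$, and it follows that $a\le M$. By Lemma \ref{spread} and the integrality of the $m_i$, at least $|R|/4$ vertices of $R$ have $|m_i|\ge a$. Hence
\begin{equation}\label{drift}
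Q_R\ge c\,\theta^2|R|.
\end{equation}

If $\delta a\le1$, let $\psi=\phi$. Otherwise $\theta=1$, and we obtain $\psi$ from $\phi$ by interpolating linearly on $[-a,a]$. In either case, \eqref{phi} shows that $\psi$ is $(C\theta/a)$-Lipschitz, that $\psi(x)+Kx/M$ is nondecreasing, and that $|\psi-\phi|\le C\theta^2$.

The functions $\psi$ and $\phi$ can differ only where $0<|x|<a$. At most $2|R|/k$ of the $m_i$ with $i\in R$ lie in this set. This holds by Lemma \ref{spread}$(ii)$ if $\ell\ge1$, and by integrality if $\ell=0$. So \eqref{drift} gives
\[
\sum_{i\in R}|\psi(m_i)-\phi(m_i)|\le\frac{CQ_R}k,\qquad\sum_{i\in R}\psi(m_i)^2\le CQ_R,
\]
and also
\[
\frac\theta a\,\rho_{\ell+1}\sqrt{|R|}=k^3\theta\sqrt{|R|}\le Ck^3\sqrt{Q_R}.
\]
Applying Lemma \ref{flat} to $\psi$ on each $\rho_{\ell+1}$-flat piece of $R$, we conclude that
\[
\sum_{i\in R}\sigma_i\phi(m_i)\le\frac{CQ_R}k+k^C(\sqrt{Q_R}+1).
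\]
Sum over $\ell$, add \eqref{bottom}, and use $k^C\sqrt Q\le Q/k+k^{2C+1}$. The total is at most $CQ/k+k^C$, which is at most $Q/t+t^C$ after enlarging $C$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Proposition \ref{limits}.} For $(i)$, let $y$ be the average of the $n/2$ independent signs $\sigma_i\sigma_j$, $\{i,j\}\in E$. Then $S(u)=1-2y\tanh u+\tanh^2u$. So $\me=(y^+)^2$, which has mean $1/n$.

For $(ii)$ and $(iii)$, note that $\me=1$ whenever $m_i=\sigma_i$ for all $i$. We will use the following fact. Let $X_1,\ldots,X_p$ be independent copies of a symmetric random vector that takes at most $N$ values, and let $s_1,\ldots,s_p$ be signs. By H\"older's inequality,
\begin{equation}\label{collision}
\pp\{s_1X_1=\cdots=s_pX_p\}=\sum_x\pp\{X_1=x\}^p\ge N^{1-p}.
\end{equation}

In $(ii)$, let $n=q^2$. The vertices are the cells of a $q\times q$ array, and two cells are adjacent if they share neither a row nor a column. If all row and column sums of $\sigma$ vanish, then $m_i=\sigma_i$ by inclusion and exclusion. Let $X_1,\ldots,X_4$ list the row and column sums within the four quadrants. Each takes at most $q^q$ values. Apply \eqref{collision} with sign $+$ for the diagonal quadrants and $-$ for the others. It shows that all row and column sums vanish with probability at least $q^{-3q}$.

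In $(iii)$, we have $m_i=\sigma_i+\sum_{j=1}^n((i-j)^2-1)\sigma_j$. Thus $m_i=\sigma_i$ for all $i$ if $\sum_jj^p\sigma_j=0$ for $p=0,1,2$. Let $n=8q$, and for $l=0,\ldots,7$ put
\[
X_l:=\sum_{j=1}^q(1,j,j^2)\,\sigma_{lq+j}.
\]
Each $X_l$ takes at most $n^6$ values. The Prouhet--Thue--Morse signs $(s_l)=(+,-,-,+,-,+,+,-)$ satisfy $\sum_ls_ll^p=0$ for $p=0,1,2$. Expanding $(lq+j)^p$ shows that the three sums vanish whenever $s_lX_l$ does not depend on $l$. By \eqref{collision}, this has probability at least $n^{-42}$.

In $(iv)$, the event $\sum_j\sigma_j=0$ has probability at least $c/\sqrt n$. On this event $m_i=-\sigma_i$ for all $i$, so $S(u)\to0$ as $u\to-\infty$. \hfill$\Box$

\vskip.2in
\noindent It remains to prove the abstract result. Let $e(T)$ be the number of edges inside $T$, and call a set of vertices {\it $d$-sparse} if $e(T)\le d|T|$ for all its subsets $T$.

\begin{lmm}\label{graph}
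Let $U\subseteq V$ satisfy $r(U)\le D$.
\begin{enumerate}
\item[$(i)$] For any integer $q\ge1$, $U$ splits into $q$ sets $U'$ with $r(U')\le D/q$.
\item[$(ii)$] If $U$ is $d$-sparse, it splits into at most $1+\log_2n$ sets $U'$ with $r(U')\le4d$.
\item[$(iii)$] If $D>1$ and $U$ is $d$-sparse with $d\le D^{3/5}/8$, it splits into $9$ sets $U'$ with $r(U')\le D^{9/10}$.
\end{enumerate}
\end{lmm}
\noindent{\bf Proof.} For $(i)$, take a $q$-coloring with the fewest monochromatic edges \cite{lovasz66}. A vertex with more than $D/q$ neighbors of its own color could be recolored to reduce their number.

For $(ii)$, at least half of the vertices of $U$ have at most $4d$ neighbors in $U$. Remove them as one set, and repeat with what is left.

For $(iii)$, order $U$ so that each vertex has at most $2d$ later neighbors. As in \cite{hayes06}, the adjacency matrix of $U$ is then $B+B^{\top}$, where $B$ has row sums at most $2d$ and column sums at most $D$. So its norm is at most $2\sqrt{2dD}\le D^{4/5}$. Taking a Perron eigenvector on each component, we obtain positive numbers $x_i$ with
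\[
\sum_{j\in U,\ j\sim i}x_j\le D^{4/5}x_i.
\]
Give $i$ the level $\lfloor10\log_Dx_i\rfloor$, and color it by its level modulo $9$. The levels of adjacent vertices differ by at most $8$. So a neighbor $j$ of $i$ with the same color has the same level, and hence $x_j\ge D^{-1/10}x_i$. There are at most $D^{9/10}$ such neighbors. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Theorem \ref{decomp}.} If $\beta=0$, take the single block $V$. Suppose that $\beta>0$, and put $y_i:=\sigma_i(\beta m_i+b_i)$.

Let $\sigma^T$ be $\sigma$ with the spins in $T$ reversed, and let $\mu$ be the mass function of $\sigma$. For each fixed $T$, the ratio $\mu(\sigma^T)/\mu(\sigma)$ has mean $1$. So it is at most $e^{3t|T|}$ for all $T$ simultaneously, except with probability $(1+e^{-3t})^n-1\le2e^{-2t}$. If $\sigma$ is constant on $T$, the logarithm of the ratio equals $4\beta e(T)-2\sum_{i\in T}y_i$. Thus, except with probability $2e^{-2t}$,
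\begin{equation}\label{stable}
4\beta e(T)\le2\sum_{i\in T}y_i+3t|T|\quad\text{whenever $\sigma$ is constant on $T$.}
\end{equation}
In particular, $y_i\ge-3t/2$ for every $i$.

The construction uses auxiliary coin tosses, independent of $\sigma$. The sets that we construct will be blocks for each fixed outcome of the tosses, and we will fix an outcome at the end.

\vskip.1in
\noindent{\it The pruning step.} Let $U$ be a block with $r(U)\le D$, where $D$ is nonrandom. Put
\[
s:=\sqrt{8tD},\qquad d(D):=s+2t/\beta.
\]
Split $U$ into $U_1$ and $U_2$ by a fresh fair coin toss at each vertex. For $i\in U_1$, estimate $m_i$ without looking at the spins in $U_1$, by
\[
\hat m_i:=\sum_{j\sim i,\ j\notin U}\sigma_j+2\sum_{j\sim i,\ j\in U_2}\sigma_j.
\]
Define $\hat m_i$ for $i\in U_2$ symmetrically. Given $\sigma$, the earlier tosses and the toss at $i$, the error $\hat m_i-m_i$ is a sum of at most $D$ independent uniform signs. So for each $i\in U$, except with probability $2e^{-4t}$,
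\begin{equation}\label{accurate}
|\hat m_i-m_i|\le s.
\end{equation}
For $l=1,2$, let
\[
K_l:=\{i\in U_l:|\beta\hat m_i+b_i|\le\beta s+2t\},
\]
and discard the vertices of $U_l\setminus K_l$. If $K_l$ can be partitioned into two $d(D)$-sparse sets, output the first such partition in some fixed order. Otherwise discard $K_l$ too, and output two empty sets.

Each output is a subset of some $U_l$, and is determined by $U$, the tosses and the spins outside $U_l$. Changing spins inside the output changes none of these, because $U$ is a block. So the four outputs are blocks. Likewise, any subset of a block that is chosen as a function of that block alone is again a block.

Suppose that \eqref{stable} holds, and that \eqref{accurate} holds on $U$. A vertex of $U_l\setminus K_l$ has $|y_i|>2t$, and hence $y_i>2t$. A vertex of $K_l$ has $y_i\le2\beta s+2t$. By \eqref{stable}, the sets $\{i\in K_l:\sigma_i=1\}$ and $\{i\in K_l:\sigma_i=-1\}$ are both $d(D)$-sparse. So a partition of the required kind exists, and $K_l$ is not discarded. The spins in $K_l$ serve only to prove this; the partition that is output does not depend on them. Thus every discarded vertex has $y_i>2t$.

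\vskip.1in
\noindent{\it Iteration.} Start with the single block $V$ and $D=n$. As long as $d(D)\le D^{3/5}/8$, prune every current block, split each output by Lemma \ref{graph}$(iii)$, and replace $D$ by $D^{9/10}$. Each round multiplies the number of blocks by $36$. The condition for continuing forces $D\ge e$, and $\log n\le t$. So there are at most $1+10\log t$ rounds, and they produce at most $t^C$ blocks.

When the iteration stops, $d:=d(D)>D^{3/5}/8$. If $\sqrt{8tD}\le2t/\beta$, then $d\le4t/\beta$. Otherwise $2\sqrt{8tD}\ge d>D^{3/5}/8$, which gives $D\le Ct^5$ and $d\le Ct^3$. In both cases,
\[
d\le Ct^3\max\{1,1/\beta\}.
\]
Prune once more. Split each output by Lemma \ref{graph}$(ii)$, and then by Lemma \ref{graph}$(i)$ with $q=\lceil8Ct^3\rceil$. There are still at most $t^C$ blocks, with a larger $C$, and each satisfies $r(U)\le\frac12\max\{1,1/\beta\}$. Since $r(U)$ is an integer, this implies $\beta\,r(U)\le1$. This proves $(i)$ for every $\sigma$ and every outcome of the tosses.

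Each vertex takes part in at most $2+10\log t$ pruning steps. So \eqref{stable} and all instances of \eqref{accurate} hold, except with probability at most
\[
2e^{-2t}+2n(2+10\log t)e^{-4t}\le e^{-t}.
\]
On this event, every vertex outside the final blocks has $y_i>2t$. The probability here is over both $\sigma$ and the tosses, so for some fixed outcome of the tosses the same bound holds over $\sigma$ alone. Fixing that outcome gives $(ii)$. \hfill$\Box$

\end{document}
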